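\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgc}{sc}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Order barriers for least squares estimators based on linear multistep methods for stochastic differential equations with small L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares estimators of the drift of a stochastic differential equation with L\'evy noise of size $\varepsilon$. The contrast is built from a fixed linear $k$-step method, and the data have step $h$ and horizon $T$. Besides its classical order $p$, the method has a noise order $q$. For smooth identifiable models with centered noise and bounded moments of all orders, the estimator has the continuous-record expansion if $\sqrt T(h^p/\varepsilon+\varepsilon h^q)\to0$. We construct a linear Gaussian model in which this condition is also necessary. Our main result is the sharp barrier $p+q\le 2k$. Hence, whatever the noise level, no such contrast is valid for all these models unless $Th^{2k}\to0$, and forward differences reach this limit. Adams methods satisfy $q\le1$ and $p+q\le k+1$ however their weights are chosen, and A-stable methods have $q=0$.
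\end{abstract}

\section{Introduction}

Let $X$ be the $\mathbb R^d$-valued solution of
\begin{equation}\label{eq:sde}
 dX_t=b(X_t,\theta_0)\,dt+\varepsilon\,dL_t,\qquad X_0=x_0 .
\end{equation}
Here $\theta_0$ is an interior point of a compact convex set $\Theta$ in a Euclidean space. The L\'evy process $L$ has a possibly singular Gaussian covariance $\Sigma$ and a L\'evy measure $\nu$, neither of which is used by our estimators. We observe $X$ at $t_m=mh$, $m=0,\dots,n$, and put $T=nh$. All limits are taken along a \emph{design}, that is, a sequence of triples $(n,h,\varepsilon)$ with
\[
 h\to0,\qquad T\ge1,\qquad 0<\varepsilon\le1,\qquad \varepsilon/\sqrt T\to0 .
\]
This covers small noise on a fixed interval, fixed noise on a long interval, and the regimes in between.

For $T=1$, the least squares estimator (LSE) based on the Euler method was studied by Long \textit{et al.} \cite{LSS}. Kobayashi and Shimizu \cite{KS} replaced the Euler method by Adams methods of high order and obtained the same limit law. We ask how much can be gained in this way, by an Adams method or by any other linear multistep method.

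The results we know of give sufficient conditions or treat particular schemes. Contrasts that use the exact flow are studied by Guy \textit{et al.} \cite{GLV}, and contrasts that use the generator by Florens-Zmirou \cite{FZ} and Kessler \cite{Ke}. Higher-order forward differences were introduced into drift estimation by Stanton \cite{St}. The closest work is that of Wanner and Mezi\'c \cite{WM}. They bound the bias of least squares with forward differences for ergodic diffusions, and point out that other differences can produce the wrong stochastic integral. Ruzayqat \textit{et al.} \cite{RBD} prove a related inconsistency of weak-form least squares and remove it by instrumental variables. Multistep methods for learning deterministic dynamics are analyzed in \cite{KD,LT}, and errors expanded in both $h$ and $\varepsilon$ appear in the simulation theory of Buckwar and Winkler \cite{BW}. We are not aware of a lower bound that covers all multistep least squares contrasts. We prove such bounds, in the spirit of Dahlquist's barriers \cite{D56,D63}.

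By a \emph{$k$-step method} we mean a pair of real polynomials
\[
 \rho(\zeta)=\sum_{j=0}^k\alpha_j\zeta^j,\quad
 \sigma(\zeta)=\sum_{j=0}^k\beta_j\zeta^j,\qquad
 \rho(1)=0,\quad \rho'(1)=\sigma(1)=1 .
\]
The method does not change along the design, and no stability is required. Put
\[
 A_mf:=\sum_{j=0}^k\beta_jf(X_{t_{m+j}}),\qquad
 e_m(\theta):=\sum_{j=0}^k\alpha_jX_{t_{m+j}}-hA_mb(\cdot,\theta).
\]
The LSE $\hat\theta$ is any measurable minimizer of $\sum_{m=0}^{n-k}|e_m(\theta)|^2$ over $\Theta$. The estimators of \cite{KS} correspond to $\rho=\zeta^k-\zeta^{k-1}$ with the Adams--Moulton or the Adams--Bashforth weights. The \emph{forward difference method} is
\[
 \rho=F_k:=\sum_{j=1}^k\frac{(-1)^{j-1}}{j}(\zeta-1)^j,\qquad \sigma=1 .
\]

We say that $\hat\theta$ has the \emph{continuous-record expansion} if
\begin{equation}\label{eq:star}
 \frac{\sqrt T}{\varepsilon}(\hat\theta-\theta_0)-I_T^{-1}S_T\overset{P}{\longrightarrow}0,
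\end{equation}
where, with $\dot b=\partial_\theta b(\cdot,\theta_0)$,
\[
 I_T:=\frac1T\int_0^T\dot b(X_t)^\top\dot b(X_t)\,dt,\qquad
 S_T:=\frac1{\sqrt T}\int_0^T\dot b(X_{t-})^\top dL_t .
\]
For $T=1$ this is the conclusion of Theorem 3.2 in \cite{KS}. If $b$ is affine in $\theta$, it says that $\hat\theta$ is equivalent to the LSE computed from the whole path.

Two integers decide whether \eqref{eq:star} holds. The \emph{classical order} $p\ge1$ is the largest integer with $\rho(e^t)-t\sigma(e^t)=O(t^{p+1})$. To define the second one, write
\[
 g(\zeta):=\rho(\zeta)\sigma(1/\zeta)=\sum_{|j|\le k}g_j\zeta^j,\qquad
 \sigma(\zeta)\sigma(1/\zeta)=\sum_{|j|\le k}r_j\zeta^j,
\]
so that $\sum g_j=0$, $\sum jg_j=1$, $\sum r_j=1$ and $r_{-j}=r_j$. Set
\begin{equation}\label{eq:K}
 K(s,t):=\sum_{j\ge0}(g_j-tr_j)e^{jt}+\sum_{j>0}(g_{-j}-tr_j)e^{js}.
\end{equation}
This function gives the covariance of regressor and residual for a complex Ornstein--Uhlenbeck process; see \eqref{eq:meanZ}. The \emph{noise order} $q\ge0$ is the largest integer such that the Taylor series of $K$ has no terms of degree $\le q$. Expanding \eqref{eq:K}, we see that $q$ is the largest integer for which
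\begin{align}
 \textstyle\sum_{j>0}j^mg_j&=\mathbf 1_{\{m=1\}} &&(1\le m\le q),\label{eq:C1}\\
 \textstyle\sum_{j>0}j^mg_{-j}&=0 &&(1\le m\le q),\label{eq:C2}\\
 \textstyle\sum_{j>0}j^mr_j&=0 &&(1\le m\le q-1).\label{eq:C3}
\end{align}
Since $K(-t,t)=\sigma(e^{-t})(\rho(e^t)-t\sigma(e^t))$, we always have $q\le p$.

Write $\rho(\zeta)=(\zeta-1)\sum_{l=0}^{k-1}u_l\zeta^l$ and $v_l:=\sum_{i>l}\beta_i$. Then $\sum u_l=1$ and $\sum_{j>0}jg_j=\sum_{i\le l}u_l\beta_i$, so
\begin{equation}\label{eq:kappa}
 \kappa:=\sum_{l}u_lv_l=1-\sum_{j>0}jg_j=-\sum_{j>0}jg_{-j}.
\end{equation}
Thus $q\ge1$ if and only if $\kappa=0$.

Theorem \ref{thm:design} shows that \eqref{eq:star} holds for all models satisfying the assumptions below if and only if
\begin{equation}\label{eq:design}
 \sqrt T\,\Bigl(\frac{h^p}{\varepsilon}+\varepsilon h^q\Bigr)\to0 .
\end{equation}
The second term vanishes automatically when $T$ is bounded, so $q$ plays no role in \cite{KS}. On long intervals, \eqref{eq:design} can hold only if $Th^{p+q}\to0$. Theorem \ref{thm:barrier} gives the sharp bounds $p+q\le2k$ for all $k$-step methods and $p+q\le k+1$ for Adams methods. Theorem \ref{thm:OU} shows that, at a fixed noise level, no $k$-step LSE has bias $o(h^k)$ even for the scalar Ornstein--Uhlenbeck process. These lower bounds concern multistep least squares; they are not bounds for arbitrary estimators.

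\begin{notation}
$\mathcal P$ is the space of smooth functions on $\mathbb R^d$ all of whose derivatives have polynomial growth. A subset of $\mathcal P$ is \emph{bounded} if each derivative has a common bound $C(1+|x|)^C$ on it. For a function $\phi$ of $x$, $\phi=O(\delta)$ means $|\phi(x)|\le C\delta(1+|x|)^C$. Constants do not depend on $n$, $h\le1$ or $\varepsilon$, and they are uniform over bounded subsets of $\mathcal P$. We write $\|\cdot\|_2$ for the $L^2(P)$ norm, $\mathcal F_m$ for the $\sigma$-field generated by $L$ up to time $t_m$, and $\Delta_mY:=Y_{t_{m+1}}-Y_{t_m}$. For $f\in\mathcal P$ with values in $\mathbb R^d$,
\[
 \psi_m(f):=A_mf\cdot e_m(\theta_0),\qquad N(f):=\sum_{m=0}^{n-k}\psi_m(f),\qquad
 \mathcal B:=T(h^p+\varepsilon^2h^q).
\]
\end{notation}

\begin{assumption}
The following conditions are imposed along the design.
\begin{enumerate}[label={\rm (A\arabic*)}]
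\item\label{A1} $b$ is smooth in $(x,\theta)$, and $\{\partial_\theta^\gamma b(\cdot,\theta)\}_{\theta\in\Theta}$ is bounded in $\mathcal P$ for every multi-index $\gamma$. The function $b(\cdot,\theta_0)$ is globally Lipschitz.
\item\label{A2} $L_1$ has mean zero and moments of all orders, and $\sup_{t\le T}E|X_t|^a$ is bounded for every $a>0$.
\item\label{A3} For some $c>0$, with probability tending to one,
\[
 \frac1T\int_0^T|b(X_t,\theta)-b(X_t,\theta_0)|^2dt\ge c|\theta-\theta_0|^2\qquad\text{for all }\theta\in\Theta .
\]
\end{enumerate}
\end{assumption}

Our conditions on $L$ and on the dependence of $b$ on $\theta$ are stronger than those in \cite{KS}. The counterexamples below are linear and Gaussian, so the lower bounds persist in any larger class of models.

\section{Convergence}

Throughout this section we assume \ref{A1} and \ref{A2}, and we write $b$ for $b(\cdot,\theta_0)$. Put
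\[
 \Lambda_j:=\sup_{0\le u\le h}|L_{t_j+u}-L_{t_j}|,\qquad M_m:=1+|X_{t_m}|+\sum_{l=0}^{k-1}\Lambda_{m+l},
\]
and let $x^m$ solve $\dot x=b(x)$ with $x^m_{t_m}=X_{t_m}$.

\begin{lemma}\label{lem:path}
Let $\phi,\chi\in\mathcal P$, $0\le l<k$ and $s\in[t_{m+l},t_{m+l+1}]$. Then
\begin{align}
 |\phi(X_s)-\phi(X_{t_{m+l}})|&\le CM_m^C(h+\varepsilon\Lambda_{m+l}),\label{eq:p1}\\
 |\phi(X_s)-\phi(x^m_s)|&\le C\varepsilon M_m^C(\Lambda_m+\dots+\Lambda_{m+k-1}).\label{eq:p2}
\end{align}
For $m\le n$, $a\ge1$ and $0\le j<k$ with $j\ne l$,
\begin{equation}\label{eq:p3}
 \|M_m^C\Lambda_{m+l}^a\|_2\le C\sqrt h,\qquad \|M_m^C\Lambda_{m+j}\Lambda_{m+l}\|_2\le Ch .
\end{equation}
Moreover,
\begin{equation}\label{eq:riemann}
 \Bigl\|\frac hT\sum_{m=0}^{n-k}A_m\phi\cdot A_m\chi-\frac1T\int_0^T(\phi\cdot\chi)(X_t)\,dt\Bigr\|_2\le C\sqrt h .
\end{equation}
\end{lemma}

\begin{proof}
On $[t_m,t_{m+k}]$, Gronwall's inequality gives $|X_s|+|x^m_s|\le CM_m$ and $|X_s-x_s^m|\le C\varepsilon\sum_l\Lambda_{m+l}$. This implies \eqref{eq:p1} and \eqref{eq:p2}. The variables $\Lambda_m,\Lambda_{m+1},\dots$ are independent of one another and of $\mathcal F_m$. Kunita's inequality \cite[Theorem 4.4.23]{Ap} and the Brownian moment bounds give $E\Lambda_j^a\le C_ah$ for $a\ge2$. Hence \eqref{eq:p3} holds. Finally, \eqref{eq:riemann} follows from \eqref{eq:p1}, \eqref{eq:p3} and $\sigma(1)=1$.
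\end{proof}

\subsection{Expansion of the conditional mean}

Let $P_t$ be the transition semigroup of $X$ and $\mathcal G_\varepsilon$ its generator. By the Markov property, $E[\psi_m(f)\mid\mathcal F_m]=\Gamma(X_{t_m})$ with $\Gamma(x):=E_x\psi_0(f)$. In general $\Gamma$ is not small of order $h^{q+1}$, but it is so up to a term that telescopes.

\begin{lemma}\label{lem:mean}
There is a function $V=O(\varepsilon^2h)$ such that
\[
 \Gamma=P_hV-V+O(h^{p+1}+\varepsilon^2h^{q+1}).
\]
\end{lemma}

\begin{proof}
Since $L$ is centered, $\mathcal G_\varepsilon=\mathcal G_0+\varepsilon^2\mathcal N_\varepsilon$, where $\mathcal G_0=b\cdot\nabla$ and
\[
 \mathcal N_\varepsilon\phi(x)=\tfrac12\tr(\Sigma\nabla^2\phi(x))+\int\!\!\int_0^1(1-u)\,z^\top\nabla^2\phi(x+u\varepsilon z)z\,du\,\nu(dz).
\]
These operators preserve bounded subsets of $\mathcal P$, uniformly in $\varepsilon\in[0,1]$. For $\iota(x):=x$ we have $\mathcal G_\varepsilon\iota=b$. Iterating Dynkin's formula gives
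\begin{equation}\label{eq:dynkin}
 P_t\phi=\sum_{a=0}^{J}\frac{t^a}{a!}\mathcal G_\varepsilon^a\phi+O(t^{J+1})\qquad(\phi\in\mathcal P,\ t\le k,\ J\ge0).
\end{equation}

For a power series $Q=\sum_aQ_aw^{a_1}s^{a_2}t^{a_3}$, define the function
\[
 [Q]_\varepsilon:=\sum_{|a|\le p}Q_ah^{|a|}\,\mathcal G_\varepsilon^{a_1}\bigl(\mathcal G_\varepsilon^{a_2}f\cdot\mathcal G_\varepsilon^{a_3}\iota\bigr).
\]
Because $\mathcal G_0$ satisfies the Leibniz rule, $[Q]_0$ depends only on the terms of degree $\le p$ of $Q(s+t,s,t)$. Also $[Q]_\varepsilon-[Q]_0=O(\varepsilon^2h^J)$ if $Q$ has no terms of degree $<J$. Consequently:
\begin{itemize}
\item[$(*)$] if $Q$ has no terms of degree $<J$, and $Q(s+t,s,t)$ has none of degree $\le p$, then $[Q]_\varepsilon=O(\varepsilon^2h^J)$.
\end{itemize}

For $i\le j$ we have $E_x[\phi(X_{ih})\cdot\chi(X_{jh})]=P_{ih}(\phi\cdot P_{(j-i)h}\chi)(x)$. Apply this to each term of $\Gamma$, and use \eqref{eq:dynkin} first for the inner and then for the outer semigroup. We obtain $\Gamma=[Q]_\varepsilon+O(h^{p+1})$ with
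\[
 Q(w,s,t):=\sum_{i,j=0}^k\beta_i(\alpha_j-t\beta_j)\exp\{(i\wedge j)w+(i-j)_+s+(j-i)_+t\}.
\]
This series satisfies
\[
 Q(0,s,t)=K(s,t),\qquad Q(s+t,s,t)=\sigma(e^s)\bigl(\rho(e^t)-t\sigma(e^t)\bigr),
\]
and the last expression has no terms of degree $\le p$.

Write $Q=K+(e^w-1)U$ with a power series $U$, and let $U_*$ be the part of $U$ of degree $\le q-1$ (so $U_*=0$ if $q=0$). On setting $w=s+t$, both $Q$ and $K$ have no terms of degree $\le q$. Hence $U_*(s+t,s,t)=0$, and in particular $U_*$ has no constant term. By $(*)$,
\[
 V:=[U_*]_\varepsilon=O(\varepsilon^2h).
\]
The series $Q_*:=Q-(e^w-1)U_*=K+(e^w-1)(U-U_*)$ has no terms of degree $\le q$, and it agrees with $Q$ when $w=s+t$. By $(*)$ again, $[Q_*]_\varepsilon=O(\varepsilon^2h^{q+1})$. Finally, \eqref{eq:dynkin} gives $[(e^w-1)U_*]_\varepsilon=P_hV-V+O(h^{p+1})$.
\end{proof}

\subsection{Convergence of the score}

\begin{proposition}\label{prop:score}
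Uniformly for $f$ in a bounded subset of $\mathcal P$,
\[
 \Bigl\|N(f)-\varepsilon\int_0^Tf(X_{t-})\cdot dL_t\Bigr\|_2\le C\bigl(\mathcal B+\varepsilon\sqrt{Th}\bigr).
\]
\end{proposition}

\begin{proof}
If each $\xi_m$ is $\mathcal F_{m+k}$-measurable, then the variables $\xi_m-E[\xi_m\mid\mathcal F_m]$ are orthogonal at lags $\ge k$. Therefore
\begin{equation}\label{eq:orth}
 \Bigl\|\sum_{m=0}^{n-k}\bigl(\xi_m-E[\xi_m\mid\mathcal F_m]\bigr)\Bigr\|_2\le C\sqrt n\,\max_m\|\xi_m\|_2 .
\end{equation}

The sum $\sum_m(P_hV-V)(X_{t_m})$ is a telescoping sum minus the sum of the martingale differences $V(X_{t_{m+1}})-P_hV(X_{t_m})$. So Lemma \ref{lem:mean} gives
\[
 \Bigl\|\sum_m\Gamma(X_{t_m})\Bigr\|_2\le C(\sqrt n\,\varepsilon^2h+\mathcal B)\le C(\varepsilon\sqrt{Th}+\mathcal B).
\]

It remains to treat $\sum_m(\psi_m(f)-E[\psi_m(f)\mid\mathcal F_m])$. We have
\[
 e_m(\theta_0)=\tau_m+\varepsilon\sum_lu_l\Delta_{m+l}L,\qquad
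 \tau_m:=\sum_lu_l\int_{t_{m+l}}^{t_{m+l+1}}b(X_s)\,ds-hA_mb,
\]
and, for each $0\le l<k$,
\[
 A_mf=f(X_{t_{m+l}})+\sum_{j=0}^{k-1}\bigl(v_j-\mathbf 1_{\{j<l\}}\bigr)\Delta_{m+j}f(X).
\]
Thus $\psi_m(f)$ is the sum of the following four terms. We center each of them given $\mathcal F_m$ and sum over $m$.

\emph{(a) The term $A_mf\cdot\tau_m$.} Replacing $X$ by $x^m$ makes it $\mathcal F_m$-measurable. By \eqref{eq:p2} and \eqref{eq:p3}, the replacement changes it by at most $C\varepsilon h^{3/2}$ in $L^2$. By \eqref{eq:orth}, its contribution is at most $C\varepsilon h\sqrt T$.

\emph{(b) The term $\varepsilon\sum_lu_lf(X_{t_{m+l}})\cdot\Delta_{m+l}L$.} It is already centered. Since $\sum u_l=1$, its sum equals $\varepsilon\sum_{j<n}f(X_{t_j})\cdot\Delta_jL$ up to boundedly many terms of norm at most $C\varepsilon\sqrt h$. By the It\^o isometry, \eqref{eq:p1} and \eqref{eq:p3}, this is within $C\varepsilon\sqrt{Th}$ of the stochastic integral.

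\emph{(c) A linear combination of $\varepsilon\,\Delta_{m+j}f(X)\cdot\Delta_{m+l}L$ with $j\ne l$.} By \eqref{eq:p1} and \eqref{eq:p3}, its norm is at most $C\varepsilon h$. By \eqref{eq:orth}, it contributes at most $C\varepsilon\sqrt{Th}$.

\emph{(d) The term $\varepsilon\sum_lu_lv_l\eta_{m+l}$, where $\eta_j:=\Delta_jf(X)\cdot\Delta_jL$.} We have $|\eta_j|\le CM_j^C(h+\varepsilon\Lambda_j)\Lambda_j$. Hence $\bar\eta_j:=E[\eta_j\mid\mathcal F_j]$ satisfies $\|\bar\eta_j\|_2\le Ch$, and by \eqref{eq:orth} these parts contribute at most $C\varepsilon\sqrt{Th}$. The martingale differences $\tilde\eta_j:=\eta_j-\bar\eta_j$ have norm at most $C(h+\varepsilon)\sqrt h$. By \eqref{eq:kappa}, $\sum_m\sum_lu_lv_l\tilde\eta_{m+l}$ equals $\kappa\sum_{j<n}\tilde\eta_j$ up to boundedly many terms. So these parts contribute at most $C(\varepsilon\sqrt{Th}+|\kappa|\varepsilon^2\sqrt T)$. If $\kappa\ne0$, then $q=0$ and $\varepsilon^2\sqrt T\le\mathcal B$.
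\end{proof}

\section{Main result}

\begin{theorem}[Sharp design condition]\label{thm:design}
Fix a $k$-step method with orders $(p,q)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If \ref{A1}--\ref{A3} and \eqref{eq:design} hold, then so does \eqref{eq:star}.
\item There is a linear Gaussian model in $\mathbb R^6$, depending only on the method, that satisfies \ref{A1}--\ref{A3} along every design and for which \eqref{eq:star} implies \eqref{eq:design}.
\end{enumerate}
\end{theorem}

\begin{theorem}[Order barriers]\label{thm:barrier}\
\begin{enumerate}[label={\rm(\roman*)}]
\item Every $k$-step method satisfies
\[
 p+q\le2k .
\]
In particular $q\le k$. The forward difference method has $p=q=k$, and it is the only $k$-step method with $q=k$.
\item If $u_l\ge0$ for all $l$, then $q\le1$, whatever $\sigma$ is. If $\rho=\zeta^k-\zeta^{k-1}$, then $p+q\le k+1$. Equality holds exactly for the Adams--Moulton method, with $(p,q)=(k+1,0)$, and the Adams--Bashforth method, with $(p,q)=(k,1)$.
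\item Every A-stable method has $\kappa\ge1/2$, and hence $q=0$.
\item Zero-stability alone does not bound $q$. For every $J$ there is an explicit method, with some number of steps, such that $q\ge J$ and all zeros of $\rho/(\zeta-1)$ lie in the open unit disc.
\end{enumerate}
\end{theorem}

The condition in (ii) also covers the Nystr\"om and Milne--Simpson families, and quadrature rules with nodes on both sides of the integration interval.

\begin{corollary}[Longest horizon]\label{cor}
Let $h\to0$ and $T\to\infty$, and fix a $k$-step method. There exist noise levels $\varepsilon\in(0,1]$ for which \eqref{eq:star} holds in all models satisfying \ref{A1}--\ref{A3} if and only if $Th^{p+q}\to0$. Thus $Th^{2k}\to0$ is necessary for every $k$-step method, and $Th^{k+1}\to0$ is necessary if $\rho=\zeta^k-\zeta^{k-1}$. For forward differences and fixed $\varepsilon$, the condition $Th^{2k}\to0$ is sufficient.
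\end{corollary}

\begin{proof}
The left side of \eqref{eq:design} is at least $2\sqrt{Th^{p+q}}$, with equality at $\varepsilon=h^{(p-q)/2}\le1$. Now apply Theorems \ref{thm:design} and \ref{thm:barrier}.
\end{proof}

\begin{remark}
For Adams--Moulton estimators, \eqref{eq:design} requires $T\varepsilon^2\to0$. For Adams--Bashforth estimators it requires $T\varepsilon^2h^2\to0$, exactly as for the Euler method. Taking more steps relaxes neither requirement.
\end{remark}

The model in Theorem \ref{thm:design} (ii) uses rotation. The next theorem shows that the barrier $k$ does not depend on this.

\begin{theorem}[Scalar barrier]\label{thm:OU}
Let $dX_t=-\lambda X_t\,dt+\varepsilon\,dW_t$ with fixed $\lambda,\varepsilon>0$ and a standard Brownian motion $W$. For any $k$-step method and fixed $h$, the LSE of $\lambda$ over $\mathbb R$ converges almost surely, as $n\to\infty$, to a constant $\lambda_h$. Moreover,
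\[
 \liminf_{h\to0}h^{-k}|\lambda_h-\lambda|>0 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:design}]
i) Condition \eqref{eq:design} says that $\mathcal B=o(\varepsilon\sqrt T)$. Let $\delta_\theta:=b(\cdot,\theta)-b(\cdot,\theta_0)$. The LSE minimizes
\[
 \Phi(\theta):=\frac1{2Th}\sum_m\bigl(|e_m(\theta)|^2-|e_m(\theta_0)|^2\bigr)=\frac h{2T}\sum_m|A_m\delta_\theta|^2-\frac1TN(\delta_\theta).
\]
Put $\Phi_0(\theta):=(2T)^{-1}\int_0^T|\delta_\theta(X_t)|^2dt$. By \eqref{eq:riemann} and Proposition \ref{prop:score}, for every multi-index $\gamma$,
\[
 \sup_{\theta\in\Theta}\|\partial_\theta^\gamma(\Phi-\Phi_0)(\theta)\|_2\le C(\sqrt h+\varepsilon/\sqrt T)\to0 .
\]
The Sobolev embedding on $\Theta$ gives $\|\Phi-\Phi_0\|_{C^2(\Theta)}\to0$ in probability. Since $\Phi(\hat\theta)\le0$, \ref{A3} shows that $\hat\theta$ is consistent.

We have $\nabla^2\Phi_0(\theta_0)=I_T$ and $\|\Phi_0\|_{C^3(\Theta)}=O_P(1)$. By \ref{A3}, the smallest eigenvalue of $I_T$ is at least $c$ with probability tending to one. So, with probability tending to one, $\nabla\Phi(\hat\theta)=0$ and
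\begin{equation}\label{eq:normal}
 (I_T+o_P(1))(\hat\theta-\theta_0)=T^{-1}N(\dot b),
\end{equation}
where $N$ is applied to each column of $\dot b$. Proposition \ref{prop:score} gives $N(\dot b)=\varepsilon\sqrt T(S_T+o_P(1))$, and $S_T$ is bounded in $L^2$. This proves \eqref{eq:star}.

ii) Identify $\mathbb R^6$ with $\mathbb C^3$. Let $W,W'$ be independent standard planar Brownian motions, and consider
\[
 dZ=(1-\lambda Z)\,dt+\varepsilon\,dW,\qquad dZ'=(\mu Y-Z')\,dt+\varepsilon\,dW',\qquad dY=iY\,dt .
\]
The parameter is $\theta=(\lambda,\mu)$, and $\Theta$ is a closed ball around $\theta_0=(\lambda_0,\mu_0)$. Take $\mu_0=1+i$ and the initial value $(1/\lambda_0,1,1)$. Take $\lambda_0=1+i\omega$ such that the homogeneous part of $K$ of degree $q+1$ does not vanish at $(\bar\lambda_0,\lambda_0)$. This excludes at most $q+1$ real values of $\omega$.

Then $Y_t=EZ'_t=e^{it}$ and $Z_t=1/\lambda_0+\varepsilon\xi_t$, where $\xi$ is a centered Gaussian process with
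\[
 E\,\xi_t\bar\xi_s=e^{-\lambda_0(t-s)}-e^{-\lambda_0t-\bar\lambda_0s}\qquad(t\ge s).
\]
Conditions \ref{A1} and \ref{A2} are clear. Condition \ref{A3} holds because $|Y_t|=1$ and
\[
 \frac1T\int_0^T|Z_t|^2dt\ge\Bigl|\frac1T\int_0^TZ_t\,dt\Bigr|^2=\bigl|1/\lambda_0+O_P(\varepsilon/\sqrt T)\bigr|^2 .
\]

Let $e_m^Z$ and $e_m^{Z'}$ be the first two complex components of $e_m(\theta_0)$. The four entries of $N(\dot b)$ are the real and imaginary parts of $-\sum_m\overline{A_mZ}\,e_m^Z$ and $\sum_m\overline{A_mY}\,e_m^{Z'}$. With $z=\lambda_0h$ we have $e_m^Z=\varepsilon\sum_j(\alpha_j+z\beta_j)\xi_{t_{m+j}}$, and therefore
\begin{align}
 E\bigl[\overline{A_mZ}\,e^Z_m\bigr]&=\varepsilon^2K(-\bar z,-z)-\varepsilon^2e^{-2t_m}\sigma(e^{-\bar z})\bigl(\rho(e^{-z})+z\sigma(e^{-z})\bigr),\label{eq:meanZ}\\
 E\bigl[\overline{A_mY}\,e^{Z'}_m\bigr]&=\sigma(e^{-ih})\bigl(\rho(e^{ih})-ih\sigma(e^{ih})\bigr).\label{eq:meanY}
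\end{align}
The first term in \eqref{eq:meanZ} has modulus of exact order $\varepsilon^2h^{q+1}$, and the second terms sum over $m$ to $O(\varepsilon^2h)$. The modulus of \eqref{eq:meanY} has exact order $h^{p+1}$. Hence $D:=N(\dot b)-\varepsilon\sqrt T S_T$ satisfies, for small $h$ and some $c_1>0$,
\begin{equation}\label{eq:D}
 |ED|\ge c_1\mathcal B-C\varepsilon^2h,\qquad \|D\|_2\le C(\mathcal B+\varepsilon\sqrt{Th}).
\end{equation}
The second bound is Proposition \ref{prop:score}.

Suppose that \eqref{eq:star} holds but \eqref{eq:design} fails. Along a subsequence, $\mathcal B\ge c_2\varepsilon\sqrt T$ with $c_2>0$. By \eqref{eq:star}, $\hat\theta$ is an interior point with probability tending to one. The contrast is quadratic in $\theta$, so \eqref{eq:riemann} gives \eqref{eq:normal}. Combining \eqref{eq:normal} with \eqref{eq:star}, we get $D=o_P(\varepsilon\sqrt T)$. Thus $D/\mathcal B$ tends to zero in probability, and it is bounded in $L^2$ by \eqref{eq:D}. Its mean must then tend to zero, which contradicts the first bound in \eqref{eq:D}.
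\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
i) Let $\sgc(c)$ be the number of sign changes of a real sequence $c$, with zeros discarded. We will show that a large $q$ forces many sign changes in $(g_j)$, and that a large $p$ forces many in $((-1)^jg_j)$. The total is limited by the length of the sequence.

If $p\le k$, the bound follows from $q\le p$. Let $p>k$. By Lemma \ref{lem:zeros}, $\sigma$ has at least $p-k$ negative zeros. So $p\le2k$, which settles the case $q=0$. Let also $q\ge1$. By the same lemma, $g(\zeta)=\rho(\zeta)\sigma(1/\zeta)$ has at least $2(p-k)-1$ negative zeros, counted with multiplicity. Descartes' rule gives
\begin{equation}\label{eq:alt}
 \sgc\bigl((-1)^jg_j\bigr)\ge2(p-k)-1 .
\end{equation}

Put $g^+:=(g_j)_{j>0}$ and $g^-:=(g_{-j})_{j>0}$. By \eqref{eq:C1}, $g^+\ne0$, and Lemma \ref{lem:signs} (b) with $m_0=1$ gives $\sgc(g^+)\ge q-1$. If equality holds, then $\sum_{j>0}jg_j=1$ shows that the first nonzero entry of $g^+$ is positive, and hence that $\sum_{j>0}g_j>0$.

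Suppose first that $g^-\ne0$. By \eqref{eq:C2} and Lemma \ref{lem:signs} (b) with $m_0=0$, we have $\sgc(g^-)\ge q$. We claim that $\sgc(g)\ge2q$. Otherwise $\sgc(g^+)=q-1$ and $\sgc(g^-)=q$, and $g$ has no further sign change. Then $g_0\ge0$, and the first nonzero entry of $g^-$ is positive. Lemma \ref{lem:signs} (b) gives $\sum_{j>0}g_{-j}>0$. Thus $\sum_jg_j>0$, which is false. The claim, \eqref{eq:alt} and Lemma \ref{lem:signs} (a) yield
\[
 2q+2(p-k)-1\le2k .
\]
As $p+q$ is an integer, $p+q\le2k$.

Suppose next that $g^-=0$. The same argument gives $\sgc(g)\ge q$, and now $g$ is supported on $\{0,\dots,k\}$. Hence $q+2(p-k)-1\le k$, that is, $p+q\le2k+1-(p-k)\le2k$. This proves the barrier, and $q\le k$ follows from $q\le p$.

For forward differences, $K(s,t)=F_k(e^t)-t$, so $p=q=k$. Conversely, let $q=k$. The Vandermonde systems \eqref{eq:C1} and \eqref{eq:C2}, together with $\sum g_j=0$, determine $g$. So $g=F_k$. In particular $\alpha_k\beta_0=g_k\ne0$. As $g$ has no negative powers, $\deg\sigma$ is at most the order of vanishing of $\rho$ at $0$. This order is at most $k-1$, because $\rho(1)=0$. Thus $r_k=0$, and \eqref{eq:C3} gives $r_j=0$ for all $j>0$. But $r_{\deg\sigma}=\beta_0\beta_{\deg\sigma}\ne0$. Hence $\sigma=1$ and $\rho=F_k$.

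ii) For finitely supported signed measures on $\mathbb R$, put $\mathcal E(\pi,\pi'):=\iint|x-y|\,\pi(dx)\pi'(dy)$. If $\pi$ has total mass zero, we have Cram\'er's classical identity
\[
 \mathcal E(\pi,\pi)=-2\int\pi((-\infty,x])^2\,dx .
\]
Let $\pi_u:=\sum_lu_l\delta_{l+1/2}$ and $\pi_\beta:=\sum_i\beta_i\delta_i$. These are distinct measures of mass one. For integers $a$ we have $(a+1)|a+1|-a|a|=2|a+\frac12|$. Therefore
\[
 2\mathcal E(\pi_u,\pi_\beta)=\sum_jj|j|g_j,\qquad \mathcal E(\pi_\beta,\pi_\beta)=2\sum_{j>0}jr_j .
\]
If $q\ge2$, both quantities vanish by \eqref{eq:C1}--\eqref{eq:C3}. Then
\[
 \sum_{l,l'}u_lu_{l'}|l-l'|=\mathcal E(\pi_u,\pi_u)=\mathcal E(\pi_u-\pi_\beta,\pi_u-\pi_\beta)<0,
\]
so some $u_l$ is negative.

Now let $\rho=\zeta^k-\zeta^{k-1}$. Then $\kappa=\beta_k$, so $q=0$ if $\beta_k\ne0$ and $q=1$ if $\beta_k=0$. Order $p$ means that the rule $\sum_j\beta_j\phi(j)$ for $\int_{k-1}^k\phi$ is exact for polynomials of degree $<p$. Testing it on $\prod_{j=0}^k(x-j)$ gives $p\le k+1$. If $\beta_k=0$, testing it on $\prod_{j=0}^{k-1}(x-j)$ gives $p\le k$. In each case equality holds exactly for the interpolatory rule, which is the Adams--Moulton or the Adams--Bashforth rule respectively.

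iii) A-stability implies that $\rho-z\sigma$ has no zeros in $|\zeta|>1$ when $\re z<0$. Hence $\re(\rho\bar\sigma)\ge0$ on $|\zeta|>1$, and by continuity $\re g\ge0$ on the unit circle. By $\sum g_j=0$, Fej\'er's integral and \eqref{eq:kappa},
\[
 0\le\frac1{2\pi}\int_{-\pi}^\pi\frac{\re g(e^{i\omega})}{1-\cos\omega}\,d\omega=-\sum_j|j|g_j=2\kappa-1 .
\]

iv) We may assume that $J$ is odd. The polynomial $R_0(w):=w^JF_J(1/w)/(1-w)$ satisfies $R_0(0)=1/J$ and $R_0(1)=1$. Both values are positive. By Hermite interpolation, there is a real polynomial $H$ such that $e^H-R_0$ vanishes to order $J$ at $0$ and at $1$. The function $(e^H-R_0)/(w^J(1-w)^J)$ is then entire. For a sufficiently long Taylor polynomial $\chi$ of this function,
\[
 R_1(w):=R_0(w)+w^J(1-w)^J\chi(w)
\]
is so close to $e^H$ on $|w|\le1$ that it has no zeros there. Take $k>\max(\deg R_1,J)$ and
\[
 \rho(\zeta):=(\zeta-1)\zeta^{k-1}R_1(1/\zeta),\qquad \sigma(\zeta):=\zeta^{k-J}.
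\]
This is an explicit method with the stated root property. It has $r_j=\mathbf 1_{\{j=0\}}$ and $g(\zeta)=F_J(\zeta)+(1-1/\zeta)^{J+1}\chi(1/\zeta)$. Thus
\[
 K(s,t)=F_J(e^t)-t+(1-e^s)^{J+1}\chi(e^s),
\]
which has no terms of degree $\le J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:OU}]
Define polynomials of degree at most $k$ by
\[
 G(a):=\sum_jg_ja^{|j|},\qquad R(a):=\sum_jr_ja^{|j|}.
\]
On the unit circle, $\re G=\re g$ and $\re R=|\sigma|^2$. Hence $\re R>0$ in the open unit disc. The solution differs from the stationary one by an exponentially decaying term. So, with $z=\lambda h$, the ergodic theorem gives the limit
\begin{equation}\label{eq:lambdah}
 \lambda_h=-\frac{G(e^{-z})}{hR(e^{-z})},\qquad \lambda_h-\lambda=-\frac{K(-z,-z)}{hR(e^{-z})}.
\end{equation}
Since $R(1)=1$ and $K$ is analytic, it suffices to exclude $G(e^{-z})+zR(e^{-z})=O(z^{k+2})$.

Suppose that this holds. We use Dahlquist's substitution \cite{D56}, now with a sign condition on the denominator. Put
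\[
 a=e^{-z}=\frac{1-y}{1+y},\qquad z=2\sum_{i\ge0}\frac{y^{2i+1}}{2i+1}.
\]
The polynomials $\hat G(y):=(1+y)^kG(a)$ and $\hat R(y):=(1+y)^kR(a)$ have degree at most $k$, and $\hat G+z\hat R=O(y^{k+2})$. The real polynomial $\hat R$ has no zeros in $\re y>0$, and $\hat R(0)=1$. So its coefficients $\hat R_j$ are nonnegative. The coefficient of $y^{k+1}$ in $z\hat R$ is
\[
 2\sum_{j\equiv k\ (\mathrm{mod}\ 2)}\frac{\hat R_j}{k+1-j},
\]
and it must vanish. As $\hat R_0=1$, it follows that $k$ is odd and $\hat R$ is even. Then $\hat G$ is odd. In the variable $a$, this means
\[
 R(a)=a^kR(1/a),\qquad G(a)=-a^kG(1/a).
\]

The first identity gives $r_0=2r_k$, that is, $\sum_j\beta_j^2=2\beta_0\beta_k$. Hence $\sigma=(1+\zeta^k)/2$. Let $a^k=-1$. Then $\re G(a)=\re g(a)=0$, while the second identity shows that $G(a)$ is real. So $G$ vanishes at these $k$ points, and also at $1$. Thus $G\equiv0$, which contradicts $\hat G=-2y+O(y^2)$.
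\end{proof}

\begin{remark}
We do not determine all pairs $(p,q)$ that are attainable with $k$ steps, nor the least number of steps in Theorem \ref{thm:barrier} (iv).
\end{remark}

\section{Examples}

The table lists the two orders of some methods. It also gives the leading term of the relative bias $\lambda_h/\lambda-1$, computed from \eqref{eq:lambdah} with $z=\lambda h$.

\begin{center}
\begin{tabular}{lcccc}
\hline
method & $k$ & $p$ & $q$ & relative bias\\
\hline
Euler & 1 & 1 & 1 & $-z/2$\\
Adams--Moulton & 1 & 2 & 0 & $-1$\\
Adams--Moulton & 2 & 3 & 0 & $-5/6$\\
Adams--Bashforth & 2 & 2 & 1 & $-3z/2$\\
Adams--Bashforth & 3 & 3 & 1 & $-109z/36$\\
method \eqref{eq:ex} & 2 & 3 & 1 & $-76z/9$\\
forward differences & $k$ & $k$ & $k$ & $-z^k/(k+1)$\\
\hline
\end{tabular}
\end{center}

In general $\lambda_h\to(1-2\kappa)\lambda$ as $h\to0$. By Theorem \ref{thm:barrier} (iii), this limit is never positive for an A-stable method. On the other hand, an implicit method need not be inconsistent. The zero-stable method
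\begin{equation}\label{eq:ex}
 \rho(\zeta)=\tfrac12(\zeta-1)(7\zeta-5),\qquad \sigma(\zeta)=\tfrac13(5\zeta^2+2\zeta-4)
\end{equation}
has $(u_0,u_1)=(-\frac52,\frac72)$ and $(v_0,v_1)=(\frac73,\frac53)$, so $\kappa=0$. It attains $p+q=2k$.

The constant $\kappa$ is also visible in the experiment of \cite[Section 4]{KS}. For $T=1$ and fixed $\varepsilon$, the Adams--Moulton estimator of the Ornstein--Uhlenbeck parameter converges in probability, as $n\to\infty$, to
\[
 -\frac{\int_0^1X_t\,dX_t+\kappa\varepsilon^2}{\int_0^1X_t^2\,dt},\qquad \kappa=\beta_k .
\]
The Euler estimator corresponds to $\kappa=0$. One therefore expects the sample means to be nearly affine in $\kappa$. For $\varepsilon=1$ and $n=1000$, the line through the reported Euler and one-step Adams--Moulton means gives the following values.

\begin{center}
\begin{tabular}{lccccc}
\hline
$k$ & 2 & 3 & 4 & 5 & 6\\
\hline
value on the line & 0.986 & 1.084 & 1.146 & 1.190 & 1.224\\
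mean reported in \cite{KS} & 0.987 & 1.084 & 1.147 & 1.190 & 1.224\\
\hline
\end{tabular}
\end{center}

This suggests that the small bias observed there for $k=2$ comes from the term $\kappa\varepsilon^2$, which offsets the finite-horizon bias of least squares.

\appendix
\section{Appendix}

We use Descartes' rule of signs and Laguerre's extension of it \cite[Part V, Chapter 1]{PS}. For a nonzero finitely supported real sequence $c$, the number of positive zeros of $\sum_jc_jx^j$, counted with multiplicity, is at most $\sgc(c)$. If $c$ is supported on $j\ge1$, the same bound holds for the real zeros of $x\mapsto\sum_jc_jj^x$.

\begin{lemma}\label{lem:signs}
Let $c$ be a nonzero finitely supported real sequence.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $c$ is supported on $J+1$ consecutive integers, then $\sgc(c)+\sgc((-1)^jc_j)\le J$.
\item Let $c$ be supported on $j\ge1$, and let $\sum_jj^mc_j=0$ for $m=m_0+1,\dots,m_0+J$, where $J\ge0$. Then $\sgc(c)\ge J$. If equality holds, then for every $m\le m_0$ the sum $\sum_jj^mc_j$ is nonzero and has the sign of the first nonzero $c_j$.
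\end{enumerate}
\end{lemma}

\begin{proof}
a) Consider two successive nonzero entries. If their indices differ by one, they give a sign change in exactly one of the two sequences. Otherwise they give at most two sign changes in total. In both cases the count is at most the difference of the indices.

b) The function $x\mapsto\sum_jc_jj^x$ has $J$ zeros in $(m_0,\infty)$, so $\sgc(c)\ge J$. If equality holds, it has no other real zeros. Its sign on $(-\infty,m_0]$ is then its sign near $-\infty$, which is that of the first nonzero $c_j$.
\end{proof}

The next lemma is an instance of the classical quasi-orthogonality of Pad\'e-type approximants.

\begin{lemma}\label{lem:zeros}
If a $k$-step method has $p>k$, then $\sigma$ has at least $p-k$ zeros in $(-\infty,0)$, and $\rho$ has at least $p-k-1$.
\end{lemma}

\begin{proof}
The functions $\sigma(\zeta)\log\zeta$ and $\rho(\zeta)/\log\zeta$ are analytic on $\mathbb C\setminus(-\infty,0]$. Near $\zeta=1$,
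\[
 \sigma\log\zeta=\rho+O((\zeta-1)^{p+1}),\qquad \rho/\log\zeta=\sigma+O((\zeta-1)^p).
\]
So their $m$-th Taylor coefficients at $1$ vanish for $k<m\le p$ and for $k<m\le p-1$, respectively. Write these coefficients as Cauchy integrals and deform the contour onto the cut. The large circle contributes nothing because $m>k$, and neither does the small circle around $0$. We obtain
\begin{align*}
 \int_0^\infty\frac{\sigma(-x)}{(1+x)^{m+1}}\,dx&=0 &&(k<m\le p),\\
 \int_0^\infty\frac{\rho(-x)}{(1+x)^{m+1}(\pi^2+\log^2x)}\,dx&=0 &&(k<m\le p-1).
\end{align*}
Thus $\sigma(-x)$ is orthogonal, for a positive weight on $(0,\infty)$, to all polynomials of degree $<p-k$. If it changed sign fewer than $p-k$ times, we could multiply it by the polynomial vanishing at those points and get a nonzero integral. The same argument applies to $\rho(-x)$ with $p-k-1$ in place of $p-k$.
\end{proof}

\end{document}
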